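\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfv}{\mathsf{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

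\title{The Exact Rate of Inference From Random Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agreement among randomly initialized runs of a solver is commonly read as evidence of uniqueness. Nehzati and Cussen (2026) showed that, under a Dirichlet mixture prior on basin sizes, the posterior probability of non-uniqueness after $n$ agreeing runs has order $n^{-\alpha/2}$, where the analyst chooses $\alpha$. We remove this free parameter by placing the prior on the solver's vector field. For every regular prior in dimension $d\ge2$, the exact order is $n^{-\gamma_d}$, where $\gamma_d$ is an explicit rational number that depends only on $d$. The one exception is $d=9$, where the exact order has an extra factor $\log n$. The first exponents are $1,\frac34,\frac7{11},\frac59,\frac12$, and $\gamma_d\sim d^{-1/2}$. The same rate holds after any fixed number of distinct solutions has been observed. The proof rests on a lower bound for the volume of a basin in terms of the eigenvalues of the Jacobian. As a consequence, every fixed $\alpha$ overstates the evidence for uniqueness once the dimension is large enough.
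\end{abstract}

\section{Introduction}
Suppose an equilibrium solver is started from $n$ random points and returns the same answer each time. A second solution may still exist, provided its basin of attraction is small enough to have been missed. How much doubt should remain therefore depends on how often solvers have very small basins.

\citet{NC} give a Bayesian framework for this experiment. They model a solver as the flow of a vector field, reduce its outputs to categorical data, and give the $K$ basin sizes a $\operatorname{Dirichlet}(\alpha/K,\dots,\alpha/K)$ prior. Let $H_n$ be the event that $n$ runs agree. Their main theorem states that, if $K=1$ and $K=2$ both have positive prior probability, then
\begin{equation}\label{eq:NC}
1-\PP(K=1\mid H_n)=\Theta(n^{-\alpha/2}).
\end{equation}
The dynamics play no part in this rate, and any positive exponent can be obtained by choosing $\alpha$. Those authors point out both the dependence on $\alpha$ and the possible conflict between a prior and the solver's geometry. They also leave open the case of several observed outcomes. Three questions remain:
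\begin{itemize}
\item Is the rate polynomial when basin sizes are generated by actual dynamics?
\item If so, what is the exponent, and how does it depend on the prior?
\item Does it change when the runs reveal more than one solution?
\end{itemize}

We answer all three for regular priors on smooth vector fields in $\R^d$, a class that includes Gaussian-process priors on fixed-point maps. The exponent is
\begin{equation}\label{eq:gamma}
\gamma_d:=\min_{\substack{2\le k\le d\\ k\equiv d\ (\mathrm{mod}\ 2)}}\gamma(k,d),
\qquad \gamma(k,d):=\frac{k^2+2k+d}{k(k+2d-1)} .
\end{equation}
It depends neither on the prior nor on the number of solutions seen. Our upper and lower bounds match up to constant factors in every dimension $d\ge2$. Since $\gamma_d\sim d^{-1/2}$, inference about uniqueness suffers from a curse of dimensionality that a model of basin sizes alone does not reveal.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:strategy} explains where \eqref{eq:gamma} comes from. Section~\ref{sec:model} sets out the model and the bound on basin volumes. Section~\ref{sec:inference} states the main theorem, which Section~\ref{sec:application} uses to calibrate $\alpha$. Sections~\ref{sec:limits} and~\ref{sec:conclusion} cover limitations and conclusions. Full proofs are in the appendices.

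\section{Related Methods}\label{sec:related}

\paragraph{Priors on Basin Sizes}
\citet{BR} derive multistart stopping rules from a multinomial model with an unknown number of cells. The prior behind \eqref{eq:NC}, the result closest to ours, is a mixture of finite models \citep{MH}. More recently, \citet{HWDS} use a Dirichlet--multinomial model to follow basins along a parameter path. In all of this work the law of the basin sizes is an input. Here its behavior near zero is derived from the dynamics.

\paragraph{Small Basins of Stable Equilibria}
That transient linear growth and quadratic feedback together produce small basins is a familiar idea in hydrodynamic stability. \citet{KLH} bound the smallest destabilizing amplitude using the resolvent, and \citet{BT} compare threshold exponents in low-dimensional models. Our small basins arise from this mechanism. We need volumes rather than radii, and bounds that are uniform over all stable Jacobians. To obtain them we combine the classical Lyapunov--Perron method with one step of Poincar\'e's normal form \citep{Arnold}. For the reverse bound we adapt the test-function method of \citet{MP}.

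\paragraph{Equilibria of Random Vector Fields}
We count equilibria by the Kac--Rice formula \citep{AW} and pass to eigenvalues through the real Ginibre density \citep{LS,Edelman}. \citet{FK} use Kac--Rice and random matrices to count the equilibria of large non-gradient systems. Our count is restricted to equilibria whose basins are small.

\section{Statistical Strategy}\label{sec:strategy}
A basin of size $1/n$ is missed by $n$ restarts with probability bounded away from zero. The task is thus to find the most probable way for a vector field to produce such a basin. The following calculation is informal and is not used in the proofs.

\begin{example}[A Jordan block driven by oscillators]\label{ex:jordan}
Take a stable equilibrium whose Jacobian is close to the direct sum of a nilpotent $k\times k$ Jordan block and $(d-k)/2$ planar oscillators. Let the $k$ small eigenvalues, and all real parts, have order $\eps$. Such equilibria occur with probability of order $\eps^{(k^2+2k+d)/2}$. The block amplifies a sustained input by $\eps^{-k}$, and every mode feeds it through quadratic terms. Hence all $d$ modes must have amplitude $O(\eps^k)$. The eigenvectors are nearly parallel and span a volume $\eps^{k(k-1)/2}$. This suggests a basin of volume $\eps^{k(k+2d-1)/2}$, and the ratio of the two exponents is $\gamma(k,d)$.
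\end{example}

Two things must be proved. First, no other arrangement of eigenvalues does better, including those with many time scales and resonances. Second, \emph{all} the trajectories captured near such an equilibrium, convergent or not, fill only the predicted volume. Otherwise the restarts would notice them.

\section{Model}\label{sec:model}

\subsection{Dynamic Solvers and Regular Priors}
\begin{assumption}[Domain and restarts]\label{ass:domain}
The set $X\subset\R^d$, $d\ge2$, is compact and convex, and $X_0\subset\operatorname{int}X$ is compact with nonempty interior. Initial conditions are i.i.d.\ from a law $\mu$ on $X$ whose density is bounded above and away from zero. They are independent of the dynamics.
\end{assumption}

A field $Q\in C^3(X,\R^d)$ is \emph{admissible} if $Q(x)$ lies in the tangent cone of $X$ at every $x\in X$ and all roots of $Q$ lie in $X_0$. For example, the \emph{Picard fields} $Q(x)=F(x)-x$ with $F(X)\subseteq X_0$, which idealize fixed-point iteration, are admissible. Let $\mathcal Q$ be either the class of admissible fields or the class of Picard fields.

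As in \citet{NC}, the solver $g_Q$ sends $x_0$ to the limit of the solution of $\dot x=Q(x)$, $x(0)=x_0$, and to a failure symbol $\dagger$ if there is no limit. Their projection onto the tangent cone is inactive for admissible fields. The basin of $z\in X$ is $B_z=g_Q^{-1}(z)$, and its size is $s_z=\mu(B_z)$. We put
\[
K:=\#\{z\in X:s_z>0\}.
\]
Thus $K$ counts the $\mu$-observable terminal outcomes other than failure. A \emph{sink} is a root at which all eigenvalues of $DQ$ have negative real part.

\begin{assumption}[Regular prior]\label{ass:prior}
Let $q=d^2+d+1$. The prior is the law of $\tilde Q(x)=Q_0(x)+Mx+b$ conditioned on $\tilde Q\in\mathcal Q$, where:
\begin{enumerate}
\item $Q_0$ is a random element of $C^3(X,\R^d)$ with $\EE\|Q_0\|_{C^3}^q<\infty$;
\item $(M,b)\in\R^{d\times d}\times\R^d$ is independent of $Q_0$ and has a continuous positive density $\pi(M,b)\le C(1+\|M\|+|b|)^{-q}$;
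\item $\tilde Q$ lies in each $C^2$-neighborhood of each smooth field with positive probability.
\end{enumerate}
\end{assumption}

The conditioning event has positive probability, because every field near $x\mapsto z-x$ is a Picard field when $z\in\operatorname{int}X_0$. The assumption holds, for instance, if the coordinates of $\tilde Q$ are independent centered Gaussian processes with covariance $e^{-|x-y|^2}+x\cdot y+1$.

\begin{lemma}\label{lem:sinks}
Under Assumptions~\ref{ass:domain} and~\ref{ass:prior}, almost surely $K$ is finite, $K$ equals the number of sinks, and each restart returns a sink or $\dagger$.
\end{lemma}
The proof is in Appendix~\ref{app:bayes}.

\subsection{Basin Volume From Eigenvalues}
Let $A$ be a real matrix with $\|A\|\le1$ and distinct eigenvalues $\lambda_j=-\beta_j+\mathrm i\omega_j$, where $\beta_j>0$. Write $\Delta=\prod_{i<j}|\lambda_i-\lambda_j|$.

\begin{definition}[Clusters and resonance]\label{def:scales}
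At scale $\sigma\in(0,1]$, call $\lambda_j$ \emph{slow} if $\beta_j\le\sigma$. Link two slow eigenvalues if $|\omega_i-\omega_j|\le\sigma$, and call the connected components \emph{clusters}. Let $h(\sigma)$ be the largest cluster size, or $1$ if no eigenvalue is slow. The scale is \emph{resonant} if
\[
\sigma\ge\sigma_*:=\min_{i,i',j}\max\{\beta_i,\beta_{i'},\beta_j,|\omega_i+\omega_{i'}+\omega_j|\},
\]
where indices may repeat. Put $\bar h=h$ at resonant scales and $\bar h=h/2$ at the others. Define
\[
a(\sigma):=\exp\Big(-\int_\sigma^1\bar h(\tau)\frac{d\tau}{\tau}\Big),
\qquad \cV(A):=\Delta\prod_{j=1}^d a(\beta_j).
\]
\end{definition}

Up to a constant, $a(\beta_j)$ is an amplitude that the $j$th mode can safely carry. Dividing $Q$ by a positive constant does not change its basins, so we may normalize $\|Q\|_{C^3}:=\max_{i\le3}\sup\|D^iQ\|$.

\begin{proposition}[Basin volume]\label{prop:volume}
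Let $Q$ be admissible with $\|Q\|_{C^3}\le1$, and let $z$ be a sink at which $A=DQ(z)$ has distinct eigenvalues. Then $\vol(B_z)\ge c\,\cV(A)$, where $c>0$ depends only on $d$ and $\operatorname{dist}(X_0,\partial X)$.
\end{proposition}
\begin{proofsketch}
We prescribe the $j$th mode at a time of order $1/\beta_j$ instead of at time zero. After time $1/\sigma_*$, a change of variables removes the quadratic forcing of the modes that have not yet decayed. A contraction argument then gives a convergent trajectory for every choice of data in a set of volume comparable to $\cV(A)$. A trace formula shows that the map from initial conditions to data has bounded Jacobian determinant. See Appendix~\ref{app:volume}.
\end{proofsketch}

\section{Inference}\label{sec:inference}
Assumptions~\ref{ass:domain} and~\ref{ass:prior} hold throughout this section. For $0<u\le1$, define
\[
\psi_d(u):=\begin{cases}u^{\gamma_d},& d\ne9,\\ u^{2/5}\log(e/u),& d=9.\end{cases}
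\]

\subsection{Small Basins of Attraction}
\begin{proposition}[Small basins are rare]\label{prop:upper}
There is $C<\infty$ such that $\EE\,\#\{z\in X:0<s_z\le u\}\le C\psi_d(u)$ for all $u\in(0,1]$.
\end{proposition}
\begin{proofsketch}
Kac--Rice and Proposition~\ref{prop:volume} reduce the claim to an integral over eigenvalues. Keeping a cluster pattern for one more dyadic scale multiplies the probability bound by $2^{-\sfc}$ and the volume bound by $2^{-\sfv}$. Every pattern that can persist satisfies $\sfc\ge\gamma_d\sfv$. The planar case needs one further estimate. See Appendices~\ref{app:spectral} and~\ref{app:bayes}.
\end{proofsketch}

\begin{proposition}[Hidden solutions occur]\label{prop:lower}
Fix $m\ge1$. There is $c>0$ such that, for all small $u$, the following event has prior probability at least $c\psi_d(u)$. There are distinct sinks $z_1,\dots,z_m$ with $s_{z_i}\ge c$, at least one further sink, and a closed set $\cT$ with $\mu(\cT)\le u$ that contains the basins of all further sinks. If $m=1$, then also $X\setminus\cT\subseteq B_{z_1}$.
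\end{proposition}
\begin{proofsketch}
We insert Example~\ref{ex:jordan} into a field with $m$ sinks and make its quadratic feedback positive definite. Every trajectory that does not escape must then decay at a definite speed, and Liouville's formula bounds the volume of these trajectories. For $d=9$ the minimum in \eqref{eq:gamma} is attained twice. The two configurations can be nested in order $\log(1/u)$ ways. See Appendix~\ref{app:hidden}.
\end{proofsketch}

\subsection{Number of Solutions}
Let $H_n$ be the event that all $n$ runs return the same point of $X$. Let $K_n$ be the number of distinct points of $X$ among their outputs.

\begin{theorem}[Exact posterior rate]\label{thm:main}
For every $d\ge2$, every regular prior and every fixed $m\ge1$, as $n\to\infty$,
\[
1-\PP(K=1\mid H_n)=\Theta\big(\psi_d(1/n)\big),
\qquad
1-\PP(K=m\mid K_n=m)=\Theta\big(\psi_d(1/n)\big).
\]
That is, both have order $n^{-\gamma_d}$ if $d\neq9$, and order $n^{-2/5}\log n$ if $d=9$. The exponent $\gamma_d$ is strictly decreasing in $d$, and $\sqrt d\,\gamma_d\to1$.
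\end{theorem}
\begin{proofsketch}
Both conditioning events have probability bounded away from zero. A sink is missed with probability at most $e^{-ns_z}$, so Proposition~\ref{prop:upper} gives the upper bounds. Proposition~\ref{prop:lower} with $u=1/n$ gives the lower bounds. See Appendix~\ref{app:bayes}.
\end{proofsketch}

\section{Application}\label{sec:application}
Theorem~\ref{thm:main} calibrates the Dirichlet model. For $d\neq9$, the rate \eqref{eq:NC} agrees with that of a regular prior on dynamics exactly when $\alpha=2\gamma_d$. For $d=9$ no value of $\alpha$ gives agreement. If $\alpha>2\gamma_d$, the Dirichlet model understates the remaining doubt by a factor that grows polynomially in $n$.

\begin{table}[ht]
\centering
\caption{The exponent $\gamma_d$ and the block sizes $k$ that attain it}\label{tab:gamma}
\smallskip
\begin{tabular}{lccccccccccc}
\toprule
$d$&2&3&4&5&6&7&8&9&10&20&100\\
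\midrule
$k$&2&3&4&3&4&3&4&3, 5&4&6&10\\[2pt]
$\gamma_d$&$1$&$\frac34$&$\frac7{11}$&$\frac59$&$\frac12$&$\frac{11}{24}$&$\frac8{19}$&$\frac25$&$\frac{17}{46}$&$\frac{34}{135}$&$\frac2{19}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:gamma} lists some exponents. Among the values of $\alpha$ tabulated by \citet{NC}, $\alpha=5$ is too optimistic in this sense for every $d\ge2$, $\alpha=1$ for $d\ge7$, and $\alpha=0.5$ for $d\ge21$. For $d\ne9$, bringing the posterior probability of non-uniqueness down to $\delta$ takes order $\delta^{-1/\gamma_d}$ agreeing runs. This is $\delta^{-1}$ in dimension $2$, $\delta^{-2}$ in dimension $6$, and $\delta^{-19/2}$ in dimension $100$.

\section{Limits of the Analysis}\label{sec:limits}
Theorem~\ref{thm:main} replaces the Dirichlet hypothesis of \eqref{eq:NC} by a hypothesis on dynamics, so it does not contain \eqref{eq:NC} as a special case. Its constants depend on the prior, the domain, $\mu$ and $m$. We do not estimate them, and in high dimension the asymptotic regime may begin late. We condition on the number of solutions seen, not on their locations.

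A regular prior lets the Jacobian vary in all directions. Priors confined to gradient fields, or to the primitives of a particular economic model, may have other rates. Boundary solutions and discrete-time iterations are not covered. Finally, attracting cycles and chaotic sets are allowed, but they produce $\dagger$ and are not counted in $K$.

\section{Conclusion}\label{sec:conclusion}
Under a regular prior on dynamics, the speed at which restarts rule out unseen solutions is determined by the dimension. The solutions that set this speed pair a nearly nilpotent block of size about $\sqrt d$ with weakly damped oscillations in the other directions. The corresponding rate when solutions may lie on the boundary is left for future work.

\appendix
\section{Basin-Volume Arguments}\label{app:volume}
This appendix proves Proposition~\ref{prop:volume} and a planar refinement. We write $\lesssim$ for inequality up to a constant, and $\asymp$ when it holds both ways. Here constants depend only on $d$ and $r_0=\operatorname{dist}(X_0,\partial X)$. Translate the sink to $0$ and write
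\[
Q(x)=Ax+N(x),\qquad N(x)=N_2(x,x)+N_3(x),
\]
where $N_2$ is symmetric bilinear, $\|N_2\|\le1$ and $\|DN_3(x)\|\le|x|^2$. Let $P_j$ be the eigenprojections of $A$, and let $p$ be its characteristic polynomial.

\subsection{Linear Estimates}
Define
\[
\rho(\sigma)=\exp\Big(-\int_\sigma^1h(\tau)\frac{d\tau}\tau\Big),\qquad
\Lambda(t)=\frac1{t\rho(1/t)}\ \ (t\ge1),\qquad \Lambda(t)=1\ \ (t\le1).
\]
Since $1\le h\le d$, the function $\Lambda$ is nondecreasing, and $\Lambda(t)\le(t/s)^{d-1}\Lambda(s)$ for $t\ge s>0$. We use the increasing family of norms $|v|_t=\sup_{0\le r\le t}|e^{Ar}v|$.

Order the $\beta_j$, and cut the list into blocks wherever two consecutive values have ratio at least $2$. Let $1/T_j$ be the largest value in the block of $\beta_j$, so that $2^{-d}\le\beta_jT_j\le1$. Put $\Pi(s)=\sum_{T_j>s}P_j$.

\begin{lemma}\label{lem:linear}
There is $\kappa=\kappa(d)>0$ such that, for all $s>0$:
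\begin{enumerate}
\item[(a)] $|v|_s\lesssim\Lambda(s)|v|$;
\item[(b)] $|v|_{2s}\lesssim|v|_s$;
\item[(c)] $|e^{-At}\Pi(s)v|_r\lesssim|v|_r$ for $0\le t\le d^3s$ and $r\ge s$;
\item[(d)] $|e^{At}(I-\Pi(s))v|_r\lesssim e^{-\kappa t/s}|v|_s$ for all $t,r\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) It suffices to show $\|e^{At}\|\lesssim\Lambda(t)$ for $t\ge2$. Apply Cauchy's formula on the boundary of the union of the discs of radius $1/t$ about the eigenvalues. This contour has length $\lesssim1/t$, and on it $\|(\zeta-A)^{-1}\|\lesssim1/|p(\zeta)|$. Fix $\zeta$ on the contour and let $\beta=\max(-\operatorname{Re}\zeta,0)$. For $\beta\le\tau\le1/2$, the eigenvalues within $\tau$ of $\zeta$ lie in one cluster at scale $2\tau$. Therefore
\[
\log\frac1{|p(\zeta)|}\le\int_{1/t}^1\#\{j:|\zeta-\lambda_j|\le\tau\}\frac{d\tau}\tau
\le\log\frac1{\rho(1/t)}+d\log(1+\beta t)+C .
\]
As $|e^{\zeta t}|\le e^{1-\beta t}$, the claim follows.

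(b) The characteristic polynomial of $e^{As/d}$ has bounded coefficients. By Cayley--Hamilton, each $e^{Ar}$ with $0\le r\le2s$ is a bounded linear combination of $d$ matrices $e^{Ar'}$ with $0\le r'\le s$.

(c) Let $S=e^{As}$. By (b), polynomials in $S$ of bounded degree and with bounded coefficients are bounded operators for $|\cdot|_s$. If $T_i\le s<T_j$, then $\beta_js\le1$, $\beta_is\ge2^{-d}$ and $\beta_i\ge2\beta_j$. Hence $e^{-\beta_js}-e^{-\beta_is}\gtrsim1$. The characteristic polynomials of $S$ on the range and on the kernel of $\Pi(s)$ thus have resultant bounded away from zero. By B\'ezout's identity, $\Pi(s)$ is a bounded polynomial in $S$. So is $S^{-1}\Pi(s)$, by Cayley--Hamilton on the range, where the eigenvalues have modulus at least $1/e$. Writing $e^{-At}=S^{-i}e^{At'}$ with $i\le d^3$ and $0\le t'\le s$ proves (c) for $r=s$. The case $r>s$ follows from $|v|_r=\sup_{0\le t'\le r-s}|e^{At'}v|_s$.

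(d) On $\ker\Pi(s)$ the eigenvalues of $S$ have modulus at most $\theta=\exp(-2^{-d})$. Newton interpolation of $\zeta^i$ at these eigenvalues expresses $S^i$ on this kernel as a polynomial in $S$ of degree less than $d$, with coefficients $O((1+i)^d\theta^i)$. So $|S^i(I-\Pi(s))v|_s\lesssim\theta^{i/2}|v|_s$ for all $i\ge0$, which gives (d).
\end{proof}

The solution of $\dot y=Ay+\varphi$ with $P_jy(T_j)=0$ for all $j$ is
\[
(G\varphi)(t)=\sum_j\int_{T_j}^te^{\lambda_j(t-s)}P_j\varphi(s)\,ds=\int_0^\infty G(t,s)\varphi(s)\,ds,
\]
where $G(t,s)=e^{A(t-s)}(\one_{t>s}I-\Pi(s))$. Parts (c) and (d) give
\begin{equation}\label{eq:green}
|G(t,s)v|_t\lesssim e^{-\kappa t/s}|v|_s .
\end{equation}

The triple $\lambda_1,\lambda_1,\bar\lambda_1$ shows that $\sigma_*\le1$. Set $T_*=2/\sigma_*$, $\Pi_*=\Pi(T_*)$, $|\cdot|_*=|\cdot|_{T_*}$ and $\rho_*=\rho(1/T_*)=1/(T_*\Lambda(T_*))$. Define
\[
w(t)=\sum_ja(\beta_j)(1+\beta_jt)^{-d-1},\qquad
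\vartheta(t)=\Lambda(t)\Big(w(t)\one_{t\le2T_*}+\frac{w(t)^2}{\rho_*}\one_{t\ge T_*}\Big).
\]

\begin{lemma}\label{lem:weights}
We have $w(t)\lesssim\rho_*$ for $t\ge T_*$, and $\int_0^\infty\vartheta\lesssim1$. Moreover, let $\tilde w$ be $w$ or the constant $1$. Suppose that $\varphi_1$ vanishes on $[0,T_*)$, that $\Pi_*\varphi_1=0$, and that
\[
|\varphi_1(s)|_*\le\tilde w(s)/T_*,\qquad|\varphi_2(s)|_s\le\vartheta(s)\tilde w(s).
\]
Then $|G(\varphi_1+\varphi_2)(t)|_t\lesssim\tilde w(t)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $w_j$ be the $j$th term of $w$. From $\Lambda(t)\le\Lambda(1/\beta_j)(1+\beta_jt)^{d-1}$ we get
\[
\int_0^\infty\Lambda(t)(1+\beta_jt)^{-d-1}dt\le1/\rho(\beta_j).
\]
If $\beta_j\ge\sigma_*$, then $a(\beta_j)=\rho(\beta_j)\le\rho_*(\beta_jT_*)^d$. So $\int\Lambda w_j\le1$, and $w_j\le\rho_*$ on $[T_*,\infty)$. If $\beta_j<\sigma_*$, then $a(\beta_j)^2=\rho(\beta_j)\rho(\sigma_*)$ and $\rho(\sigma_*)\asymp\rho_*$. So $w_j\lesssim\rho_*$ everywhere, $\int_0^{2T_*}\Lambda w_j\lesssim1$, and $\int\Lambda w_j^2\lesssim\rho_*$. Summing over $j$ proves the first two claims.

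Next, $\tilde w(s)\le\max(1,t/s)^{d+1}\tilde w(t)$. Together with \eqref{eq:green}, this gives $|G\varphi_2(t)|_t\lesssim\tilde w(t)\int\vartheta$. For $s\ge T_*$ we have $\Pi(s)\varphi_1(s)=0$. Hence $G\varphi_1$ vanishes before $T_*$, and afterwards Lemma~\ref{lem:linear}(d) gives
\[
|G\varphi_1(t)|_t\lesssim\tilde w(t)\int_{T_*}^te^{-\kappa(t-s)/T_*}\Big(1+\frac{t-s}{T_*}\Big)^{d+1}\frac{ds}{T_*}\lesssim\tilde w(t).\qedhere
\]
\end{proof}

\subsection{Removing Nonresonant Terms}
\begin{lemma}\label{lem:normal}
There is a real symmetric bilinear map $W$ such that
\[
2W(x,Ax)-AW(x,x)=-\Pi_*N_2(x,x),\qquad
|W(u,v)|_t\lesssim T_*\Lambda(t)|u|_*|v|_*\quad(t\ge T_*).
\]
\end{lemma}
\begin{proof}
On bilinear maps with values in the range of $\Pi_*$, let $\mathcal LW=W(A\cdot,\cdot)+W(\cdot,A\cdot)-AW$. This operator is diagonalizable over $\mathbb C$. It has at most $d^3$ eigenvalues $\zeta=\lambda_i+\lambda_{i'}-\lambda_j$, where $T_j>T_*$ and so $\beta_j<\sigma_*/2$. Apply the definition of $\sigma_*$ to $\lambda_i,\lambda_{i'},\bar\lambda_j$. Either $|\operatorname{Im}\zeta|\ge\sigma_*$ or $-\operatorname{Re}\zeta\ge\sigma_*/2$. In both cases $|\zeta|\ge1/T_*$.

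Let $\mathfrak m$ be the convolution, over these eigenvalues, of the measures
\[
\frac{\delta_{1/|\zeta|}-e^{\zeta/|\zeta|}\delta_0}{1-e^{\zeta/|\zeta|}} .
\]
The denominators have modulus at least $3-e$, and the eigenvalues are symmetric under conjugation. So $\mathfrak m$ is a real measure on $[0,d^3T_*]$ with mass one and bounded total variation. By construction $\int e^{r\mathcal L}d\mathfrak m(r)=0$. Put
\[
W=\int\!\!\int_0^re^{s\mathcal L}\Pi_*N_2\,ds\,d\mathfrak m(r).
\]
Then $\mathcal LW=-\Pi_*N_2$. Since $(e^{s\mathcal L}\Pi_*N_2)(u,v)=e^{-As}\Pi_*N_2(e^{As}u,e^{As}v)$, the bound follows from Lemma~\ref{lem:linear}(a)--(c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:volume}}
\emph{Step 1: change variables.}
Choose a $C^1$ function $\chi$ with values in $[0,1]$ such that $\chi=0$ on $[0,T_*]$, $\chi=1$ on $[2T_*,\infty)$ and $|\chi'|\le2/T_*$. Put $y=x+\chi(t)W(x,x)$. We work in the region $|y|_t<2\delta w(t)$, where $\delta>0$ is a small constant. Implicit constants in Steps 1--3 do not depend on $\delta$.

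For $t\ge T_*$ we have $|y|_*\lesssim\delta\rho_*$ in this region, and $|W(u,v)|_*\lesssim|u|_*|v|_*/\rho_*$. By contraction, the substitution has a $C^1$ inverse $x=x(t,y)$ that fixes $0$ and is $2$-Lipschitz in $y$ for $|\cdot|_*$. For $t\le T_*$ it is the identity. For small $\delta$ we have $|x|<r_0$ throughout. By Lemma~\ref{lem:normal}, the equation $\dot x=Q(x)$ becomes $\dot y=Ay+f_1+f_2$, where
\begin{align*}
f_1&=\chi\,(I-\Pi_*)N_2(x,x),\\
f_2&=(1-\chi)N_2(x,x)+N_3(x)+\chi'W(x,x)+2\chi W(x,N(x)).
\end{align*}
We claim that
\begin{equation}\label{eq:lip}
|D_yf_1\,v|_*\lesssim\delta|v|_t/T_*,\qquad|D_yf_2\,v|_t\lesssim\delta\vartheta(t)|v|_t .
\end{equation}
The first bound holds because $\Lambda(T_*)w(t)\lesssim1/T_*$ for $t\ge T_*$. The first and third terms of $f_2$ vanish after $2T_*$, and each contributes $O(\delta\Lambda w)$. The fourth vanishes before $T_*$ and contributes $O(T_*\Lambda(t)\Lambda(T_*)\delta^2w^2)=O(\delta^2\Lambda w^2/\rho_*)$. The second contributes $O(\delta^2\Lambda w^2)$, which suffices because $w\le d$ and $\rho_*\le1$.

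\emph{Step 2: construct convergent trajectories.}
Let $v_j$ be unit eigenvectors, chosen conjugate for conjugate eigenvalues. For a small constant $c_1$, set
\[
\mathcal E=\Big\{\xi=\sum_j\xi_jv_j\in\R^d:|\xi_j|\le c_1\delta\,a(\beta_j)\Big\}.
\]
Then $|e^{At}\xi|_t\le\delta w(t)/2$ for $\xi\in\mathcal E$. Give continuous paths the norm $\sup_t|y(t)|_t/w(t)$. By \eqref{eq:lip} and Lemma~\ref{lem:weights}, the map $y\mapsto e^{At}\xi+G(f_1+f_2)$ is $O(\delta)$-Lipschitz on the closed ball of radius $\delta$. For small $\delta$ it is a contraction of that ball. Its fixed point $y_\xi$ depends continuously on $\xi$. The corresponding path $x(t)$ solves $\dot x=Q(x)$, starts at $y_\xi(0)$ and tends to $0$. So $\Omega=\{y_\xi(0):\xi\in\mathcal E\}$ is a compact subset of the basin.

\emph{Step 3: bound the Jacobian.}
For solutions starting near $\Omega$, define the $C^1$ map
\[
\Phi(y(0))=\sum_je^{-\lambda_jT_j}P_jy(T_j).
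\]
Then $\Phi(y_\xi(0))=\xi$. We show that $|\det D\Phi|\lesssim1$ on $\Omega$.

Fix $\xi$, let $V_i(t)=D_yf_i(t,y_\xi(t))$, and work on $[0,T]$ with $T=\max_jT_j$. For $\theta\in[0,1]$, let $Y_\theta$ be the fundamental matrix of $A+V_1+\theta V_2$ with $Y_\theta(0)=I$. Put $Z_\theta=\sum_je^{-\lambda_jT_j}P_jY_\theta(T_j)$. Then $Z_1=D\Phi$. Also $Z_0=I$, because $V_1=0$ before $T_*$ and $P_jV_1=0$ whenever $T_j>T_*$.

By Lemma~\ref{lem:weights} with $\tilde w=1$, the operator $\mathcal Ku=G((V_1+\theta V_2)u)$ has norm at most $1/2$ for $\sup_{t\le T}|u(t)|_t$. If $Z_\theta v=0$, then $u=Y_\theta v$ satisfies $u=\mathcal Ku$, so $v=0$. Thus $Z_\theta$ is invertible. Variation of constants gives
\[
\partial_\theta\log\det Z_\theta=\int_0^T\tr\big(\Gamma(s)V_2(s)\big)ds,\qquad
\Gamma(s)=Y_\theta(s)Z_\theta^{-1}\sum_{T_j>s}e^{-\lambda_jT_j}P_jY_\theta(T_j)Y_\theta(s)^{-1}.
\]
Fix $s\in(0,T)$ different from all $T_j$, and let $u(t)=Y_\theta(t)Y_\theta(s)^{-1}(\one_{t>s}v-\Gamma(s)v)$. This path solves the linear equation apart from a jump $v$ at $s$, and $P_ju(T_j)=0$ for all $j$. Hence $u=G(\cdot,s)v+\mathcal Ku$, and \eqref{eq:green} gives $\sup_t|u(t)|_t\lesssim|v|_s$. Letting $t\uparrow s$ shows that $|\Gamma(s)v|_s\lesssim|v|_s$. A trace is at most $d$ times the operator norm, in any norm. Therefore $|\partial_\theta\log\det Z_\theta|\lesssim\int\vartheta\lesssim1$, as required.

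\emph{Step 4: compute the volume.}
Now fix $\delta$. By Step 3,
\[
\vol\Omega\gtrsim\vol\mathcal E\asymp|\det(v_1,\dots,v_d)|\prod_ja(\beta_j).
\]
The matrix $\prod_{i<j}(A-\lambda_i)$ has norm at most $2^d$, annihilates $v_1,\dots,v_{j-1}$, and multiplies $v_j$ by $\prod_{i<j}(\lambda_j-\lambda_i)$. So the distance from $v_j$ to the span of its predecessors is at least $2^{-d}\prod_{i<j}|\lambda_j-\lambda_i|$. Multiplying these distances gives $|\det(v_1,\dots,v_d)|\gtrsim\Delta$. \qed

\subsection{A Planar Refinement}
\begin{lemma}\label{lem:planar}
In Proposition~\ref{prop:volume}, suppose that $d=2$ and that the eigenvalues are $-\beta\pm\mathrm i\omega$ with $\beta\le\omega$. Then $\vol(B_z)\gtrsim\min(\omega^5,\beta\omega^3)$.
\end{lemma}
\begin{proof}
Let $\ell^\top=-D(\dv Q)(0)A^{-1}$, so that $|\ell|\lesssim\omega^{-2}$. The linear terms cancel in
\[
e^{-\ell\cdot x}\dv(e^{\ell\cdot x}Q)=\dv Q+\ell\cdot Q=-2\beta+O(|x|^2/\omega^2).
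\]
By the Bendixson--Dulac criterion, no periodic orbit lies in the disc $|x|\le c\,\omega\sqrt\beta$.

Write $x=\zeta v_1+\bar\zeta\bar v_1$. Since $\|P_1\|\le1/\omega$, we have $\dot\zeta/\zeta=-\beta+\mathrm i\omega+O(|\zeta|/\omega)$. While $0<|\zeta|\le c\,\omega^2$, the argument of $\zeta$ increases at rate at least $\omega/2$, and $|\zeta|$ changes by a factor of at most $e^{6\pi}$ per turn. Let $R=c'\min(\omega^2,\omega\sqrt\beta)$ with $c'$ small. The return map to the positive real $\zeta$-axis is then defined and continuous on $(0,R]$, and it has no fixed point there. Since $0$ is attracting, the map lies below the identity, so its iterates tend to $0$. The basin therefore contains $\{|\zeta|\le e^{-6\pi}R\}$. By Step 4, this set has area $\gtrsim\omega R^2$.
\end{proof}

\section{Spectral Arguments}\label{app:spectral}
In the case covered by Lemma~\ref{lem:planar}, we redefine $\cV(A)=\min(\omega^5,\beta\omega^3)$. Proposition~\ref{prop:volume} remains true with this convention. This appendix proves that
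\begin{equation}\label{eq:J}
J(u):=\int|\det A|\,\one\{\cV(A)\le u\}\,dA\lesssim\psi_d(u)\qquad(0<u\le1),
\end{equation}
where the integral is over the matrices considered in Definition~\ref{def:scales}.

Fix the number of real eigenvalues. Let $d\lambda$ be Lebesgue measure in the real eigenvalues and in the real and imaginary parts of those in the upper half-plane. For a matrix of independent standard normal entries, the eigenvalues have density
\[
C\,\Delta\,e^{-\sum_j\lambda_j^2/2}\prod_{\omega_j>0}\operatorname{erfc}(\sqrt2\,\omega_j)
\]
with respect to $d\lambda$ \citep{LS,Edelman}. On $\{\|A\|\le1\}$, Lebesgue measure is at most a constant times this Gaussian measure. It therefore suffices to bound
\begin{equation}\label{eq:Jspec}
\int_{|\lambda_j|\le1,\ \beta_j>0}\Delta\prod_j|\lambda_j|\;\one\{\cV\le u\}\,d\lambda .
\end{equation}

\subsection{The Exponent}
\begin{lemma}\label{lem:gamma}
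The sequence $\gamma_d$ is strictly decreasing, $\gamma_2=1$, and $\sqrt d\,\gamma_d\to1$. The minimizer in \eqref{eq:gamma} is unique unless $d=9$, when the minimizers are $3$ and $5$. Also $\gamma(1,d)>\gamma_d$ for odd $d\ge3$.
\end{lemma}
\begin{proof}
The inequality $\gamma(1,d)>\gamma(3,d)$ is equivalent to $4d^2-6d+18>0$, which proves the last claim.

Let $k$ be a minimizer for $d$. Passing from $(k,d)$ to $(k+1,d+1)$ adds $2k+4$ to the numerator of $\gamma(k,d)$ and $4k+2d+2$ to its denominator. If $d\ge k(k+2)$, cross-multiplication shows that the ratio of these increments is less than $\gamma(k,d)$. If $d<k(k+2)$, average over the two moves to $(k\pm1,d+1)$. The mean increments are $2$ and $2k+1$, and now $2/(2k+1)<\gamma(k,d)$. In both cases some move lowers the ratio, so $\gamma_{d+1}<\gamma_d$.

Taking $k=\sqrt d+O(1)$ gives $\gamma_d\le(1+o(1))/\sqrt d$. Conversely, $\gamma(k,d)\ge2\sqrt d/(k+2d)$ handles $k\le d^{3/4}$, and $\gamma(k,d)\ge k/(3d)$ handles larger $k$.

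There is more than one candidate $k$ only if $d\ge4$. Then $k\mapsto k^2+2k+d-\gamma_dk(k+2d-1)$ is strictly convex, so a tie involves exactly two values $k$ and $k+2\le d$. The equation $\gamma(k,d)=\gamma(k+2,d)$ rearranges to
\[
(k-1)(k+2)-d=\frac{3(k+2)}{2d-3}.
\]
The right side lies in $(0,3)$, so it equals $1$ or $2$. The value $2$ leads to $4k^2+k-28=0$, which has no integer root. The value $1$ leads to $2k^2-k-15=0$, so $k=3$ and $d=9$. Finally, $\gamma(3,9)=\gamma(5,9)=2/5$ is the minimum for $d=9$.
\end{proof}

\subsection{Cluster Patterns}
The \emph{pattern} at scale $\sigma$ consists of the set of slow indices, its partition into clusters, and a flag recording whether $\sigma$ is resonant. A cluster that meets both the closed upper and the closed lower half-plane contains an eigenvalue with $|\omega|\le\sigma/2$. All such slow eigenvalues are linked, and any one of them makes the scale resonant. So there is at most one such cluster. It is closed under conjugation, and we call it \emph{central}. The other clusters come in conjugate pairs and have $|\omega|>\sigma/2$.

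Let $k\ge0$ be the size of the central cluster, and let $l_1,l_2,\dots$ be the sizes of the clusters in the upper half-plane. There are $\nu=k+2\sum l_i$ slow eigenvalues. Put $\iota=1$ if the pattern is resonant with $k=0$, and $\iota=0$ otherwise. Define
\[
\sfc=\frac{k(k+3)}2+\sum_i(l_i^2+l_i-1)+\iota,\qquad
\sfv=\nu\bar h+\binom k2+\sum_il_i(l_i-1).
\]
Call a pattern \emph{transient} if it is resonant, $k=0$, and there is only one conjugate pair of clusters. In that case resonance forces $|\omega_j|\lesssim\sigma$ for all slow $j$, while $|\omega_j|>\sigma/2$. So a transient pattern lasts for $O(1)$ dyadic scales.

\begin{lemma}\label{lem:patterns}
Let $d\ge3$. Every nonempty, nontransient pattern satisfies $\sfc\ge\gamma_d\sfv$. Equality requires $\nu=d$ and one of the following:
\begin{enumerate}
\item[(I)] all $l_i=1$, and $k$ is a minimizer in \eqref{eq:gamma};
\item[(II)] $d=6$, $k=0$, the sizes $l_i$ are $2$ and $1$, and the pattern is resonant.
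\end{enumerate}
\end{lemma}
\begin{proof}
If $\nu=1$, then $(\sfc,\sfv)=(2,1)$. Let $\nu\ge2$ and $\gamma=\gamma_\nu\le1$. By Lemma~\ref{lem:gamma}, it suffices to prove $D:=2(\sfc-\gamma\sfv)\ge0$ and to find the cases of equality with $\nu\ge3$. We have
\[
D=\nu+2\iota-2\gamma\nu\bar h+\big[k^2+2k-\gamma k(k-1)\big]+2\sum_i\big[l_i^2-1-\gamma l_i(l_i-1)\big].
\]
The first bracket is at least $3k$, and the $i$th bracket of the sum is at least $l_i-1$. Let $l=\max l_i$, with $l=0$ if there are no noncentral clusters.

\emph{Case 1: $k\ge l$.} Here $\bar h=k$ and $k\equiv\nu\pmod 2$. So $D\ge k^2+2k+\nu-\gamma k(k+2\nu-1)\ge0$, with equality only as in (I).

\emph{Case 2: $l>k$, resonant.} Here $\nu\ge2l+1$, because the pattern is not transient. Also
\begin{equation}\label{eq:case2}
D\ge\nu+2l^2+\one_{k\ge1}-2\gamma l(\nu+l-1).
\end{equation}
Choose $k'\in\{l+1,l+2\}$ with the parity of $\nu$. Since $\gamma\le\gamma(k',\nu)$, we have $D>0$ whenever
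\[
E:=(\nu+2l^2)k'(k'+2\nu-1)-2l(\nu+l-1)(k'^2+2k'+\nu)
\]
is positive. Expanding gives
\[
E=\begin{cases}
2\nu^2+l(2l+1)(l-3)\nu-2l(l+1)(2l-3),&k'=l+1,\\
4\nu^2+(2l^3-5l^2-11l+2)\nu-4l(l^2-4),&k'=l+2.
\end{cases}
\]
For $l\ge5$, the coefficient of $\nu$ is at least $2l^2$ and the constant term is at least $-4l^3$, so $E>0$. For smaller $l$, the values of $E$ are
\[
\begin{array}{c|cccc}
&l=1&l=2&l=3&l=4\\\hline
k'=l+1&2(\nu-1)(\nu-2)&2(\nu-6)(\nu+1)&2\nu^2-72&2\nu^2+36\nu-200\\
k'=l+2&4\nu^2-12\nu+12&4\nu(\nu-6)&4\nu^2-22\nu-60&4\nu^2+6\nu-192
\end{array}
\]
Thus $E>0$ unless $(l,\nu)$ is $(2,5)$, $(3,7)$ or $(2,6)$. In the first two cases $k=1$, and \eqref{eq:case2} gives $D\ge14-24\cdot\frac59>0$ and $D\ge26-54\cdot\frac{11}{24}>0$. The third case is (II), where $D=14-28\cdot\frac12=0$.

\emph{Case 3: nonresonant.} Here $k=0$ and $\bar h=l/2$. If $l=1$, then $D=(1-\gamma)\nu$, which vanishes only for $\nu=2$. If $l\ge2$, then $D\ge\nu+2l^2-2-\gamma l(\nu+2l-2)$. From $\gamma\le\gamma(2l,\nu)$ and $\nu\ge2l$ we get
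\[
\gamma l(\nu+2l-2)\le\frac{(4l^2+4l+\nu)(\nu+2l-2)}{2(2l+2\nu-1)}\le\frac{4l^2+4l+\nu}3<\nu+2l^2-2 .
\]
Hence $D>0$.
\end{proof}

\subsection{The Integral in Dimension at Least Three}
\emph{Step 1: divide the spectra into cells.}
As $\sigma$ decreases, the slow set shrinks, clusters split, and resonance is lost at most once. The nonempty patterns at the scales $1,\frac12,\frac14,\dots$ therefore form one of finitely many chains. Let the $i$th pattern of the chain last for $L_i$ dyadic scales and have values $\sfc_i,\sfv_i$. A \emph{cell} is the set of spectra with a given chain, given lengths $L_i$, and a given triple attaining $\sigma_*$.

In the following bounds on a cell, the outer sums run over dyadic scales:
\[
\prod_ja(\beta_j)\asymp2^{-\sum\nu\bar h},\qquad
\Delta\lesssim\bar\Delta:=2^{-\sum\left[\binom k2+\sum_il_i(l_i-1)\right]},\qquad
\prod_j|\lambda_j|\lesssim2^{-\sum k}.
\]
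The first holds because the product equals $\exp(-\int_0^1\nu\bar h\,d\sigma/\sigma)$, and $\nu\bar h$ is bounded with boundedly many jumps. The others hold because clusters have diameter $O(\sigma)$ and the central one lies within $O(\sigma)$ of zero.

To bound the measure of the cell, attach to each scale a linear subspace of the coordinate space. Its equations are $\beta_j=0$ for slow $j$, equality of the $\omega_j$ within each cluster, and, at resonant scales, vanishing of the frequency sum of the chosen triple. Its codimension is at least $k+\sum_i(2l_i-1)+\iota$. Indeed, when $\iota=1$ the last equation is a nontrivial relation among the cluster frequencies, since its coefficients have odd sum. These subspaces come from a finite list, and they increase as $\sigma$ decreases. The cell lies within $O(\sigma)$ of the subspace for scale $\sigma$. Using an orthonormal basis adapted to them, we see that the cell has measure
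\[
\lesssim2^{-\sum[k+\sum_i(2l_i-1)+\iota]}.
\]
Finally, $\Delta\one\{\cV\le u\}\lesssim\min(\bar\Delta,u/\prod_ja(\beta_j))$. Multiplying these bounds, the contribution of the cell to \eqref{eq:Jspec} is
\begin{equation}\label{eq:cell}
\lesssim2^{-\sum_iL_i\sfc_i}\min\big(1,\,u\,2^{\sum_iL_i\sfv_i}\big).
\end{equation}

\emph{Step 2: count the equality patterns in a chain.}
Distinct patterns of type (I) in a chain have different $k$. So there is at most one, or at most two if $d=9$. There is at most one pattern of type (II).

Suppose that $d=6$ and that both types last at least five scales. Type (I), with $k=4$, comes first. Let $\sigma_1>\sigma_2$ be their last scales. The four central frequencies of (I) have modulus at most $3\sigma_1/2$, and the outer pair has modulus above $8\sigma_1$. The two positive inner frequencies form the two-element cluster of (II). They exceed $8\sigma_2$ and differ by at most $\sigma_2$. A sum of three frequencies thus has modulus at least $5\sigma_1$ if it has outer terms that do not cancel, and at least $7\sigma_2$ otherwise. This contradicts resonance at $\sigma_2$. So one of the two types has bounded length.

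\emph{Step 3: sum over cells.}
Patterns of bounded length change \eqref{eq:cell} by bounded factors. For the others, write
\[
\sum L_i\sfc_i=\gamma_d\sum L_i\sfv_i+\sum L_i(\sfc_i-\gamma_d\sfv_i).
\]
Fix an integer $s\ge0$ and the lengths of the patterns with $\sfc_i>\gamma_d\sfv_i$. By Step 2, the remaining lengths can be chosen with $\sum L_i\sfv_i\in[s,s+1)$ in $O(1)$ ways, or in $O(1+s)$ ways if $d=9$. The sum over the fixed lengths is a convergent geometric series. Hence
\[
J(u)\lesssim\sum_{s\ge0}2^{-\gamma_ds}(1+s)^{\one_{d=9}}\min(1,u2^s)\lesssim\psi_d(u),
\]
because $0<\gamma_d<1$.

\subsection{The Integral in Dimension Two}
We cover the spectra by three regions, each with parameters $r,\theta\in(0,1]$.

For real eigenvalues $-r$ and $-\theta r$, we have $a(r)\ge r^2$ and $a(\theta r)\ge\theta r^2$. So $\cV\ge\theta(1-\theta)r^5$, and the measure in \eqref{eq:Jspec} is $\lesssim\theta(1-\theta)r^4\,dr\,d\theta$. For eigenvalues $-r\pm\mathrm i\theta r$, we have $\cV\gtrsim\theta r^5$, and the measure is $\lesssim\theta r^4\,dr\,d\theta$. In both regions, integrating in $r$ gives $O(u)$.

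For eigenvalues $-\theta r\pm\mathrm ir$, we have $\cV=\min(r^5,\theta r^4)$, and the measure is $\lesssim r^4\,dr\,d\theta$. The sets $\{r^5\le u\}$ and $\{\theta r^4\le u\}$ each have measure $O(u)$. This completes the proof of \eqref{eq:J}.

\section{Hidden-Solution Arguments}\label{app:hidden}
This appendix proves Proposition~\ref{prop:lower}. From now on, constants may depend on the prior, $X$, $X_0$, $\mu$ and $m$.

We first record the Kac--Rice formula. Given $Q_0$, a point $z$ and a matrix $A$, put $M_{z,A}=A-DQ_0(z)$ and $b_{z,A}=-Q_0(z)-M_{z,A}z$. The resulting field $Q_{z,A}$ has a root at $z$ with Jacobian $A$. For Borel $\phi\ge0$,
\begin{equation}\label{eq:KR}
\EE\sum_{z\in X_0:\,\tilde Q(z)=0}\phi(\tilde Q,z)
=\EE\int_{X_0}\!\int\phi(Q_{z,A},z)\,|\det A|\,\pi(M_{z,A},b_{z,A})\,dA\,dz ,
\end{equation}
where expectations are taken before conditioning on $\mathcal Q$. To see this, apply the area formula to $z\mapsto-Q_0(z)-Mz$ for fixed $(Q_0,M)$, integrate over $M$, and substitute $A=M+DQ_0(z)$.

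\subsection{A Reference Field}
Place the origin in $\operatorname{int}X_0$. Let $k$ be the largest minimizer in \eqref{eq:gamma}. Let $A_0$ be the direct sum of the shift $(x_1,\dots,x_k)\mapsto(x_2,\dots,x_k,0)$ and planar blocks with eigenvalues $\pm\mathrm ij$, $1\le j\le(d-k)/2$. Its right and left kernels are spanned by $e_1$ and $e_k^\top$.

Take a smooth Morse function $\Psi$ on $\R^d$ that equals $|x|^2/2$ outside the unit ball and has exactly $m$ local minima. One obtains it from $|x|^2/2$ by inserting $m-1$ pairs of critical points of indices $0$ and $1$ \citep[Section~8]{Milnor}. For small $r>0$, put $x^*=4re_k$ and $Q^\circ(x)=-r(\nabla\Psi)((x-x^*)/r)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $|x|\le r/2$ and supported in $|x|<r$. Define
\[
Q^*(x)=\chi(x)\big(A_0x+|x|^2e_k\big)+(1-\chi(x))Q^\circ(x).
\]
Both $x+Q^\circ(x)$ and $x+Q^*(x)$ are $O(r)$ on $X$. Fix $r$ so small that all fields near $Q^\circ$ or $Q^*$ are Picard fields. On $U=X\cap\{x_k\le2r\}$ we have $Q^\circ(x)=x^*-x$, so the $k$th component satisfies $Q^*_k(x)\gtrsim|x|^2$ there.

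Every $Q$ in a small $C^2$-neighborhood of $Q^*$ has the following two properties.

First, $Q_k>0$ on $\{x_k=2r\}$, so $X\setminus U$ is forward invariant. By persistence of hyperbolic roots, it contains exactly $m$ sinks $z_1,\dots,z_m$, and their basins contain fixed balls. If $m=1$, then $DQ$ is close to $-I$ on this convex set, so all its points converge to $z_1$. Let $\cT$ be the closed set of points whose forward orbits stay in $U$. It contains the basin of every other sink.

Second, $Q$ has at most two roots in a small fixed ball about $0$. Indeed, the rows of $A_0$ other than the $k$th are independent. So near $0$ the equations $Q_j=0$, $j\neq k$, define a single curve parametrized by $x_1$. Along this curve $Q_k$ has second derivative close to $2$, and is therefore strictly convex.

\subsection{Volume of the Trapped Set}
\begin{lemma}\label{lem:trapped}
There are constants $\delta>0$ and $S=S(d)$ with the following property. Suppose that $\|Q-Q^*\|_{C^2}\le\delta$, $Q(z)=0$ and $|z|\le\delta$. Let $A=DQ(z)$ have characteristic polynomial $p$, and put $D=|\det A|$. Suppose that, for a fixed $C_0$ and a small $\eps$:
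\begin{enumerate}
\item[(i)] all $\beta_j\in[\eps,2\eps]$, and $|\omega_i-\omega_j|\ge S\eps$ for $i\ne j$;
\item[(ii)] at least two eigenvalues have modulus at most $C_0\eps$;
\item[(iii)] $|p'(\lambda_j)|\ge D/(C_0\eps)$ for all $j$.
\end{enumerate}
Then $\vol\cT\lesssim\Delta D^d$, with a constant that may depend on $C_0$.
\end{lemma}
\begin{proof}
Write a trapped orbit as $z+x(t)$, so that $\dot x=Ax+N(x)$ with $|N(x)|\lesssim|x|^2$. We also have $N_k(x)\gtrsim|x|^2$. For $|x|\le r/4$ this holds because $D^2Q_k$ is close to $2I$. For larger $x$ it holds because $N_k(x)=Q_k^*(z+x)+O(\delta)$.

Write $e_1^\top\adj(\zeta-A)=\sum_{j<d}\zeta^j\ell_j^\top$. At $A=A_0$, the vector $\ell_0$ is a nonzero multiple of $e_k$. For small $\delta$, therefore, $\ell_0\cdot N(x)$ has a fixed sign and modulus $\gtrsim|x|^2$.

\emph{Step 1: trapped orbits decay.}
Let $\varphi_1(s)=s^{2d}e^{-s}$ and $\varphi(t)=\varphi_1(t/T)$. Multiply the equation by $\sum_j(-1)^j\varphi^{(j)}\ell_j^\top$ and integrate by parts. The boundary terms vanish, and $\adj(\zeta-A)(\zeta-A)=p(\zeta)I$. Hence
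\[
\sum_{j<d}(-1)^j\int_0^\infty\varphi^{(j)}\,\ell_j\cdot N(x)\,dt=\int_0^\infty\big(p(-\partial_t)\varphi\big)x_1\,dt .
\]
We have $|\varphi^{(j)}|\lesssim(1/t+1/T)^j\varphi$. Take a large constant $t_0$ and let $T\ge t_0$. On $[t_0,\infty)$, the terms with $j\ge1$ are absorbed by the term with $j=0$. On $[0,t_0]$ they contribute $O(T^{-2d})$.

Put $R(T)=\prod_j(|\lambda_j|+1/T)\ge T^{-d}$. Then $|p(-\partial_t)\varphi|\le R(T)\sum_{j\le d}|\varphi_1^{(j)}(t/T)|$, and each $(\varphi_1^{(j)})^2/\varphi_1$ with $j\le d$ is integrable. By Cauchy--Schwarz, $\mathcal I=\int\varphi|x|^2$ satisfies $\mathcal I\lesssim R(T)\sqrt{T\mathcal I}+T^{-2d}$. Therefore
\begin{equation}\label{eq:decay}
\int_T^{2T}|x|^2dt\lesssim\mathcal I\lesssim TR(T)^2 .
\end{equation}
By (ii), $R(T)\lesssim T^{-2}$ for $t_0\le T\le1/\eps$. So $\int_T^{2T}|x|\lesssim1/T$ in this range. Summing over dyadic $T$ gives $\int_0^{1/\eps}|x|\,dt\lesssim1$.

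\emph{Step 2: locate the orbit at time $T=1/\eps$.}
By (i), $R(T)\asymp D$. Lagrange interpolation and (iii) give $\|e^{At}\|\lesssim\eps D^{-1}$ for $t\ge0$. By variation of constants and \eqref{eq:decay}, $|x(T+t)-e^{At}x(T)|\lesssim D$ for $0\le t\le T$. Using \eqref{eq:decay} again,
\[
\frac1T\int_0^T|e^{At}x(T)|^2dt\lesssim D^2 .
\]
Expand $x(T)=\sum\xi_jv_j$ in unit eigenvectors. For this time average, the Gram matrix of the functions $e^{\lambda_jt}v_j$ has diagonal entries at least $e^{-4}$. Its other entries have modulus at most $2/S$. For large $S$ it follows that $|\xi_j|\lesssim D$.

Every eigenvalue of $A_0$ has a single Jordan block. So there is a vector $\ell$ for which the matrix with rows $\ell^\top A^i$, $0\le i<d$, has determinant bounded away from zero for $A$ near $A_0$. Its product with $(v_1,\dots,v_d)$ has entries $\lambda_j^i\,\ell^\top v_j$. By the Vandermonde formula, $|\det(v_1,\dots,v_d)|\lesssim\Delta$. Thus the time-$T$ image of $\cT$ has volume $\lesssim\Delta D^d$.

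\emph{Step 3: return to time zero.}
The time-$T$ map is injective. By Liouville's formula and Step 1, its Jacobian on $\cT$ is $\exp\big(T\tr A+O(\int_0^T|x|)\big)\gtrsim1$. The lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
Let $\delta'$ be much smaller than $\delta$. By Assumption~\ref{ass:prior}(3), there is $L$ such that, with positive probability, $\|D^2Q_0-D^2Q^*\|_\infty<\delta'$ and $\|Q_0\|_{C^3}\le L$. On this event, let $|z|<\delta'$ and $\|A-A_0\|<\delta'$. Then $\|Q_{z,A}-Q^*\|_{C^2}\le\delta$ by Taylor's formula, and $\pi(M_{z,A},b_{z,A})\gtrsim1$.

The matrix $A_0$ is similar to a companion matrix, so the map to characteristic polynomials is a submersion at $A_0$. The map from roots to coefficients has Jacobian a constant multiple of $\Delta$. Let $\mathcal S$ be a set of spectra close enough to that of $A_0$. Apply \eqref{eq:KR}, and recall that there are at most two roots near $0$. We find that with prior probability
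\begin{equation}\label{eq:lowprob}
\gtrsim\int_{\mathcal S}\Delta D\,d\lambda ,
\end{equation}
the field is within $\delta$ of $Q^*$ and has a root $|z|<\delta'$ with spectrum in $\mathcal S$.

\emph{The case $d\neq9$.}
Let $\mathcal S$ consist of the following spectra. There are $\lfloor d/2\rfloor$ conjugate pairs, and one real eigenvalue if $d$ is odd. All $\beta_j$ lie in $[\eps,2\eps]$. The first $\lfloor k/2\rfloor$ positive frequencies satisfy $\omega_j\in[2jS\eps,(2j+1)S\eps]$. The others lie in small fixed intervals about $1,\dots,(d-k)/2$. Then
\[
D\asymp\eps^k,\qquad\Delta\asymp\eps^{k(k-1)/2},\qquad\int_{\mathcal S}d\lambda\asymp\eps^{(d+k)/2},\qquad|p'(\lambda_j)|\gtrsim\eps^{k-1}.
\]
So $z$ is a further sink, and Lemma~\ref{lem:trapped} gives $\mu(\cT)\lesssim\eps^{k(k+2d-1)/2}$. The bound \eqref{eq:lowprob} has order $\eps^{(k^2+2k+d)/2}$. Choose $\eps$ so that $\eps^{k(k+2d-1)/2}$ is a small constant times $u$. Then $\mu(\cT)\le u$ with probability $\gtrsim u^{\gamma_d}$.

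\emph{The case $d=9$.}
Here $k=5$. Use the same spectra, except that $\omega_2\in[\eta,2\eta)$ with $\eps\ll\eta\ll1$. Now
\[
D\asymp\eps^3\eta^2,\qquad\Delta\asymp\eps^3\eta^7,\qquad\int_{\mathcal S}d\lambda\asymp\eps^6\eta,\qquad|p'(\lambda_j)|\gtrsim\eps^2\eta^2 .
\]
Lemma~\ref{lem:trapped} gives $\mu(\cT)\lesssim\eps^{30}\eta^{25}$. The integral in \eqref{eq:lowprob} has order $\eps^{12}\eta^{10}=(\eps^{30}\eta^{25})^{2/5}$. For each dyadic $\eta\in[u^{1/60},u^{1/120}]$, choose $\eps$ so that $\eps^{30}\eta^{25}$ is a small constant times $u$. Then $(\eps/\eta)^{30}\le u^{1/12}$, so indeed $\eps\ll\eta$. These sets of spectra are disjoint, and their number has order $\log(1/u)$. Applying \eqref{eq:lowprob} to their union gives probability $\gtrsim u^{2/5}\log(1/u)$. \qed

\section{Bayesian Statistical Arguments}\label{app:bayes}
\begin{proof}[Proof of Lemma~\ref{lem:sinks}]
The flow is jointly continuous in $(Q,x,t)$, so $(Q,x)\mapsto g_Q(x)$ is Borel. Matrices with a repeated eigenvalue, or with an eigenvalue on the imaginary axis, form a null set. By \eqref{eq:KR}, almost surely no root has such a Jacobian. The roots are then isolated, and hence finite in number. Every limit of a trajectory is a root. A sink attracts a neighborhood of itself. The basin of any other root lies in countably many preimages, under the flow, of a local stable manifold of dimension less than $d$. It is therefore $\mu$-null.
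\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Conditioning on $\mathcal Q$ costs a constant factor, so we may use \eqref{eq:KR} and count sinks of admissible fields. For $R=1,2,4,\dots$, consider the fields with $R/2<\max(1,\|\tilde Q\|_{C^3})\le R$. For these, $R\lesssim(1+\|Q_0\|_{C^3})(1+\|M\|+|b|)$, and hence
\[
\pi(M,b)\lesssim R^{-q}(1+\|Q_0\|_{C^3})^q .
\]
By Proposition~\ref{prop:volume} and Lemma~\ref{lem:planar}, applied to $\tilde Q/R$, a sink with $s_z\le u$ has $\cV(A/R)\le Cu$. Rescaling $A$ and using the moment assumption on $Q_0$, we obtain
\[
\EE\,\#\{z:0<s_z\le u\}\lesssim\sum_RR^{d^2+d-q}J(Cu)\lesssim\psi_d(u).
\]
The last step uses \eqref{eq:J} and the boundedness of $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims about $\gamma_d$ are in Lemma~\ref{lem:gamma}. By Lemma~\ref{lem:sinks}, $K\ge K_n$ almost surely. The two quantities in the theorem are therefore $\PP(K>K_n\mid H_n)$ and $\PP(K>K_n\mid K_n=m)$.

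\emph{Upper bound.}
With positive prior probability, the field is close to the field $Q^\circ$ of Appendix~\ref{app:hidden}. It then has exactly $m$ sinks, with basin sizes bounded below. For $m=1$ its sink attracts all of $X$. So $\PP(H_n)$ and $\PP(K_n=m)$ are bounded away from zero for $n\ge m$. By a union bound and Proposition~\ref{prop:upper},
\[
\PP(K>K_n)\le\EE\sum_{z:\,s_z>0}e^{-ns_z}
=\int_0^\infty e^{-t}\,\EE\,\#\{z:0<s_z\le t/n\}\,dt\lesssim\psi_d(1/n).
\]

\emph{Lower bound.}
Take a field in the event of Proposition~\ref{prop:lower} with $u=1/n$. With probability at least $c^m(1-1/n)^{n-m}\gtrsim1$, the $i$th restart lies in $B_{z_i}$ for each $i\le m$, and all later restarts avoid $\cT$. In that case, almost surely $K_n=m<K$. If $m=1$, then $H_n$ also holds. Hence both $\PP(K>K_n,\,K_n=m)$ and $\PP(K>K_n,\,H_n)$ are $\gtrsim\psi_d(1/n)$. The conditional probabilities are at least as large.
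\end{proof}

\end{document}
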